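# Optimal rates for axiomatic production function estimation: S-shaped technologies with non-homothetic isoquants

Claude

*Autonomous unpublished manuscript*

## Abstract

Yagi, Chen, Johnson and Morita (2019) proved that a production function with convex, possibly non-homothetic isoquants and an S-shape along every ray can be estimated consistently. We determine the minimax rates for this problem, for any number $d\ge2$ of inputs. When the function is Lipschitz, one estimator that obeys both axioms exactly has squared $L_2$ risk of order $n^{-4/(d+4)}$ and uniform error of order $(\log n/n)^{1/(d+2)}$. Without any continuity assumption, the isoquants can be estimated in integrated volume at rate $n^{-2/(d+4)}$. The noise needs only a bounded variance, and all three rates are sharp. The main step shows that, in a radial metric, the class has entropy of order $\varepsilon^{-d/2}$, the same as its concave subclass.

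## 1 Introduction

What does it cost, in data, to allow increasing returns at small scales of production? The usual nonparametric model takes the production function to be concave. For Lipschitz concave functions of $d$ inputs, the minimax squared $L_2$ risk is of order $n^{-4/(d+4)}$; see Kur et al. (2024) and Wang (2026). Concavity, however, rules out the gains that a small firm obtains by expanding.

Yagi et al. (2019) replace concavity by two weaker axioms: the isoquants are convex, and output along each ray is first convex and then concave. Unlike Olesen and Ruggiero (2014), they do not require homotheticity. Their main results, Theorems 2 and 3, show that estimated isoquants and ray curves converge uniformly on interior compact sets. These results assume a twice differentiable function and four moments of the noise, and they give no rate. Moreover, the fitted isoquants and ray curves need not belong to a common production function.

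The goal of this paper is to find the optimal rates in their model. We show that the weaker axioms cost nothing in the $L_2$ rate. No differentiability is needed, marginal products may vanish, and the inflection point may depend on the input mix in an arbitrary way. Our bounds hold on the whole input domain.

Two later papers obtain rates under one of the axioms. Feng et al. (2022) establish the squared-error rate $n^{-4/5}$ for S-shaped functions of a single input. Mukherjee et al. (2024) study bounded monotone functions with convex input sets. Their risk bound is $n^{-1/2}$, up to a logarithm, for $d=2,3$, and $n^{-2/(d+1)}$ for $d\ge4$. Lipschitz continuity alone gives $n^{-2/(d+2)}$ (Stone, 1982). Our rate is polynomially faster than each of these multivariate bounds. To our knowledge, no earlier rate exploits the two axioms together.

The difficulty is that the axioms act in different directions and do not combine into convexity, so the entropy bound of Bronshtein (1976) does not apply. We prove its analogue for the larger class, with no logarithmic loss in the accuracy.

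Section 2 describes the model and states the entropy theorem. Section 3 defines the estimators, Section 4 gives their rates and the matching lower bounds, and Section 5 concludes. Appendix A contains the proofs.

## 2 Model framework

Let $d\ge2$, $S=[0,1]^d$ and $\mathbb D_a=\{v\in[a,1]^d:\max_kv_k=1\}$. Units are chosen so that output is at most one.

**Definition 1.** The class $\mathcal G$ consists of the Borel functions $g:S\to[0,1]$ such that

1. (Monotonicity) $g$ is nondecreasing in each input;
2. (Input convexity) $V_g(y)=\{x\in S:g(x)\ge y\}$ is convex for every $y$;
3. (S-shape) for each $v\in\mathbb D_0$ there is $t_v\in[0,1]$ such that $t\mapsto g(tv)$ is convex on $[0,t_v)$ and concave on $(t_v,1]$.

The members that are $L$-Lipschitz for the maximum norm form $\mathcal G_L$.

After a change of units, each function allowed by Yagi et al. belongs to some $\mathcal G_L$. We compare production functions ray by ray.

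**Definition 2.** The radial distance $\mathsf d_a(f,g)$ is the infimum of those $\varepsilon\in(0,1]$ for which
$$f(tv)\le g((t+\varepsilon)v)+\varepsilon\quad\text{and}\quad g(tv)\le f((t+\varepsilon)v)+\varepsilon \tag{1}$$
for all $v\in\mathbb D_a$ and $0\le t\le1-\varepsilon$. Let $N(\varepsilon,a)$ be the smallest size of a partition of $\mathcal G$ into sets of $\mathsf d_a$-diameter at most $\varepsilon$.

**Lemma 1.** *Let $f,g\in\mathcal G$, $\mathsf d_a(f,g)\le\varepsilon$ and $v\in\mathbb D_a$. Then $\int_0^1|f(tv)-g(tv)|\,dt\le6\varepsilon$. If $f,g\in\mathcal G_L$, then $\sup_t|f(tv)-g(tv)|\le(3L+1)\varepsilon$.*

**Theorem 1.** *There are $c,C,\varepsilon_0>0$, depending only on $d$, such that for $0<a\le1/2$ and $\varepsilon>0$,*
$$\log N(\varepsilon,a)\le C\log^{d-1}(1/a)\,\varepsilon^{-d/2},$$
*and $\log N(\varepsilon,a)\ge c\,\varepsilon^{-d/2}$ when $\varepsilon\le\varepsilon_0$.*

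In particular, $\mathcal G_L$ has supremum-norm entropy $O(\varepsilon^{-d/2})$ on any region where input ratios are bounded. The condition $a>0$ is necessary, since the functions $\min(2^jx_1,x_2)$, $j\ge1$, are $1/4$-separated in $\mathsf d_0$.

The exponent can be anticipated as follows. Cover the space of input mixes and output levels by cells on which the technology is flat to accuracy $\varepsilon$. If a cell has base volume $q$ and height $b$, input convexity suggests $\sum b/q\lesssim\varepsilon^{-(d-1)}$, and the S-shape suggests $\sum q/b\lesssim\varepsilon^{-1}$. The Cauchy–Schwarz inequality then bounds the number of cells by $\varepsilon^{-d/2}$.

## 3 Estimation algorithm

### 3.1 Initialization

Let $\ell(x)$ be the least integer $j\ge1$ with $\min_kx_k\ge2^{-j}\max_kx_k$, or $\infty$ if there is none. This is essentially the logarithm of the largest input ratio.

Given $0<\varepsilon\le1/2$, put $j_\varepsilon=\lceil\log_2(1/\varepsilon)\rceil$. For $j=1,\dots,j_\varepsilon$, take a partition attaining $N(j^3\varepsilon,2^{-j})$, and form the common refinement. From each part choose a member whose Lipschitz constant exceeds the infimum over that part by at most one. If the infimum is infinite, any member will do. The chosen functions form the candidate set $\mathcal N_\varepsilon\subset\mathcal G$.

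**Lemma 2.** *We have $\log|\mathcal N_\varepsilon|\le C\varepsilon^{-d/2}$. The candidate $g^*$ chosen from the part containing $g\in\mathcal G$ satisfies $\int_S|g-g^*|\le C\varepsilon$. If $g\in\mathcal G_L$, then*
$$|g(x)-g^*(x)|\le C(1+L)\,\varepsilon\min\{\ell(x),j_\varepsilon\}^3\qquad(x\in S).$$
*Here $C$ depends only on $d$.*

### 3.2 Selection

Given observations $\{X_j,y_j\}_{j=1}^n$, set
$$\varepsilon_n=n^{-2/(d+4)},\qquad h_n=(\log n/n)^{1/(d+2)},\qquad\mathcal N=\mathcal N_{\varepsilon_n},$$
$$k=\lceil8\log(n|\mathcal N|^3)\rceil,\qquad k'=\lceil16\log n\rceil.$$
Lemma 2 gives $k\le Cn\varepsilon_n^2$, so $k\le n$ for large $n$. For a list of $N\ge k$ numbers, $\mathrm{MOM}_k$ denotes the median of the means of $k$ fixed disjoint blocks of size $\lfloor N/k\rfloor$.

Partition $S$ into $\lceil1/h_n\rceil^d$ equal cubes. Let $n_B$ be the number of inputs in cube $B$. When $n_B\ge k'$, let $\tilde y_B$ be the $\mathrm{MOM}_{k'}$ of the corresponding outputs. For $f\in\mathcal N$, define
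$$\begin{aligned}
\Psi_1(f)&=\max_{f_1,f_2\in\mathcal N}\big|\mathrm{MOM}_k\{(y_j-f(X_j))\operatorname{sgn}(f_1-f_2)(X_j)\}\big|,\\
\Psi_2(f)&=\max_{f'\in\mathcal N}\mathrm{MOM}_k\{(y_j-f(X_j))^2-(y_j-f'(X_j))^2\},\\
\Psi_\infty(f)&=\max_{B:\,n_B\ge k'}\ \sup_{x\in B}\frac{|f(x)-\tilde y_B|}{h_n+\sqrt{k'/n_B}},
\end{aligned}$$
where an empty maximum is zero. With ties broken in a fixed order, the estimators are
$$\hat g=\mathop{\rm argmin}_{f\in\mathcal N}\{\varepsilon_n^{-2}\Psi_2(f)+\Psi_\infty(f)\},\qquad\check g=\mathop{\rm argmin}_{f\in\mathcal N}\Psi_1(f).$$

The criterion $\Psi_1$ follows Yatracos (1985), and $\Psi_2$ follows Lecué and Lerasle (2020). Both estimators belong to $\mathcal G$, so their isoquants and ray curves agree exactly. Neither uses the Lipschitz constant, the noise level or the input distribution.

## 4 Theoretical properties of the estimators

### 4.1 Upper bounds

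**Assumption 1.** The pairs $(X_j,y_j)$ are i.i.d., $X_j$ has law $P$ on $S$, and $y_j=g_0(X_j)+\xi_j$. Here $g_0\in\mathcal G$, $E(\xi_j\mid X_j)=0$ and $E(\xi_j^2\mid X_j)\le\sigma^2$.

**Assumption 2.** $P$ has a density bounded above and away from zero on $S$.

Apart from the normalization, which presumes a known upper bound on $g_0$, these conditions are weaker than those of Yagi et al.

Write $\mathscr H_g(x_{-d};y)=\inf\{s\in[0,1]:g(x_{-d},s)\ge y\}$ for the isoquant function, with $\inf\emptyset=1$. For compact $\mathbf C\subset[0,1]^{d-1}$, let
$$\omega_{\mathbf C}(\delta)=\sup\{s'-s:\ 0\le s\le s'\le1,\ x_{-d}\in\mathbf C,\ g_0(x_{-d},s')-g_0(x_{-d},s)\le\delta\}.$$
In the next two theorems, $C$ and $n_0$ depend only on $d$, $\sigma$ and, where these are assumed, $L$ and the density bounds.

**Theorem 2.** *Let Assumption 1 hold with $g_0\in\mathcal G_L$, and let $n\ge n_0$.*

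*(i) For every input distribution $P$,*
$$E\|\hat g-g_0\|_{L_2(P)}^2\le C\min\{E\,\ell(X_1)^6,\ \log^6n\}\;n^{-4/(d+4)}.$$

*(ii) Under Assumption 2, $E\int_S(\hat g-g_0)^2\le Cn^{-4/(d+4)}$. Moreover, with probability at least $1-3/n$, for every compact $\mathbf C$,*
$$\sup_S|\hat g-g_0|\le Ch_n,\qquad\sup_y\sup_{x_{-d}\in\mathbf C}|\mathscr H_{\hat g}(x_{-d};y)-\mathscr H_{g_0}(x_{-d};y)|\le\omega_{\mathbf C}(Ch_n).$$

If $g_0$ is strictly increasing in $x_d$ over $\mathbf C$, compactness gives $\omega_{\mathbf C}(\delta)\to0$ as $\delta\to0$. Thus $\hat g$ has the convergence properties in Theorems 2 and 3 of Yagi et al., uniformly over levels and directions and up to the boundary. If the marginal product of $x_d$ is at least $\lambda>0$, the isoquant error is at most $Ch_n/\lambda$.

In absolute loss, the axioms alone suffice, even when $g_0$ has jumps.

**Theorem 3.** *Under Assumptions 1 and 2, for $n\ge n_0$,*
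$$E\int_0^1\operatorname{vol}\big(V_{\check g}(y)\,\triangle\,V_{g_0}(y)\big)\,dy=E\int_S|\check g-g_0|\le Cn^{-2/(d+4)}.$$

With two or three inputs, constrained least squares attains the same rate at the observations.

**Corollary 1.** *Let $d\le3$, let Assumption 1 hold with $g_0\in\mathcal G_L$ and $E\,\ell(X_1)^6<\infty$, and let the errors be uniformly sub-Gaussian given the inputs. Any least squares estimator $\tilde g$ over $\mathcal G_L$ satisfies $n^{-1}\sum_j(\tilde g-g_0)^2(X_j)=O_p(n^{-4/(d+4)})$.*

For $d\ge4$, least squares is suboptimal already in convex regression (Kur et al., 2024; Wang, 2026). This is why we select from a finite set.

### 4.2 Lower bounds

**Theorem 4.** *Let $P$ be uniform, and let the errors be $N(0,1)$ and independent of the inputs. There is $c=c(d)>0$ such that, for large $n$, every estimator $\tilde g$ satisfies*
$$\sup_{g_0\in\mathcal G_1}E\int_S|\tilde g-g_0|\ge cn^{-2/(d+4)},\qquad\sup_{g_0\in\mathcal G_1}E\sup_S|\tilde g-g_0|\ge ch_n.$$
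*The second bound also holds for estimating $\mathscr H_{g_0}$ uniformly in $(x_{-d},y)$, even if all marginal products are at least $1/(4d)$.*

By Jensen's inequality, the squared $L_2$ risk is at least $c^2n^{-4/(d+4)}$. Hence the rates in Theorems 2(ii) and 3 are minimax, including the logarithm in $h_n$.

## 5 Conclusion

Convex isoquants and S-shaped rays together give the same $L_2$ rate as concavity. With capital and labor as the only inputs, the optimal squared risk over Lipschitz technologies is $n^{-2/3}$. The estimators of Section 3 search an exponentially large set, and we claim no rates for the algorithm of Yagi et al. It remains open whether a polynomial-time method can attain these rates while satisfying both axioms exactly.

## Appendix A. Technical proofs

Throughout, $|A|$ denotes Lebesgue measure or cardinality, and $c,C$ are positive constants that may change between occurrences. In Section A.1 they depend only on $d$.

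### A.1 Proofs of the results in Section 2

#### A.1.1 Proof of Lemma 1

By passing to a limit, we may assume that (1) holds with this $\varepsilon\le1$. Then
$$\int_0^1(f-g)_+(tv)\,dt\le\varepsilon+\int_0^{1-\varepsilon}\{g((t+\varepsilon)v)-g(tv)+\varepsilon\}\,dt\le3\varepsilon,$$
and the same holds with $f$ and $g$ exchanged. In the Lipschitz case, (1) gives $|f-g|(tv)\le(L+1)\varepsilon$ for $t\le1-\varepsilon$. Larger $t$ add at most $2L\varepsilon$. ∎

#### A.1.2 Proof of Theorem 1

Put $m=d-1$ and $U=[1/2,1]^m$. The set $\mathbb D_a$ is covered by at most $d\lceil\log_2(1/a)\rceil^m$ charts which, after a permutation of coordinates, have the form
$$v(u)=(2^{-j_1}u_1,\dots,2^{-j_m}u_m,1),\qquad u\in U,$$
with integers $j_k\ge0$. By taking a common refinement, it suffices to find, for each chart, a partition into $\exp(C\varepsilon^{-d/2})$ parts within which (1) holds on that chart. We may assume $\varepsilon\le1$.

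Let $T\in[2/\varepsilon,4/\varepsilon)$ be a power of two. For $g\in\mathcal G$ and $i\in\mathbb Z$, define the isoquant radii and their increments by
$$\rho_i(u)=\inf\{t\in[0,1]:g(tv(u))\ge i/T\},\qquad s_i=\rho_i-\rho_{i-1},$$
with $\inf\emptyset=1$. Let $\mathcal R$ be the set of all such arrays $\rho$. They have four properties.

* **(R1)** $0\le\rho_{i-1}\le\rho_i\le1$, with $\rho_i=0$ for $i\le0$ and $\rho_i=1$ for $i>T$.
* **(R2)** $|\rho_i(u)-\rho_i(u')|\le2\|u-u'\|_\infty$.
* **(R3)** The set $\{\rho_i<1\}$ is convex, and $\rho_i$ is convex on it.
* **(R4)** For each $u$ and $\Lambda>0$, the sequence $i\mapsto\min\{s_i(u),\Lambda\}$ has total variation at most $25\Lambda$.

Property (R1) is immediate. For (R2), let $\lambda=1+2\|u-u'\|_\infty$. Then $\lambda v(u')\ge v(u)$, so $\rho_i(u')\le\lambda\rho_i(u)$. This follows from monotonicity if $\lambda\rho_i(u)<1$, and is trivial otherwise.

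For (R3), let $u=\lambda u'+(1-\lambda)u''$, $\rho_i(u')<t'<1$ and $\rho_i(u'')<t''<1$. With $t=(\lambda/t'+(1-\lambda)/t'')^{-1}$, the point $tv(u)$ is a convex combination of $t'v(u')$ and $t''v(u'')$. Hence $\rho_i(u)\le t\le\lambda t'+(1-\lambda)t''$.

For (R4), let $\varphi(t)=g(tv(u))$, with $\varphi(0-)=\varphi(0)$ and $\varphi(1+)=\varphi(1)$. The four points $\varphi(0),\varphi(t_v-),\varphi(t_v+),\varphi(1)$ cut $\mathbb R$ into five open intervals, some possibly empty. On these, the generalized inverse of $\varphi$ is respectively constant, concave, constant, convex and constant. At most eight intervals $[(i-1)/T,i/T]$ contain one of the four points. So $(s_i(u))_i$ splits into at most 13 monotone runs. Each run and each of the 12 junctions contributes at most $\Lambda$.

Set $K=3^7$. Call $\mathcal C\subset\mathcal R$ **$\eta$-tight** if, for all $\rho,\rho'\in\mathcal C$, $u\in U$ and $1\le i\le T$,
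$$s_i(u)\le K\eta\quad\Longrightarrow\quad|\rho_l(u)-\rho'_l(u)|\le\eta\ \text{ for }l\in\{i-1,i\}.$$
Here $s_i$ is the increment of $\rho$. Tightness passes to subsets.

**Lemma 3.** *For $0<\eta\le1$, every $\eta$-tight set can be partitioned into at most $\exp\{C\Phi(\eta)\}$ sets that are $(\eta/K)$-tight, where*
$$\Phi(\eta)=(T\eta^{-m})^{1/2}+\mathbf 1_{\{m\ge2\}}T\eta^{-(m-1)/2}.$$

We prove this in Section A.1.3. The set $\mathcal R$ is 1-tight. Apply the lemma repeatedly along the scales $1,K^{-1},\dots,\eta_*$, where $1/(KT)<\eta_*\le1/T$. The values of $\Phi$ sum to at most $CT^{d/2}$. We obtain at most $\exp(CT^{d/2})$ parts, each tight at all these scales.

Let $\rho,\rho'$, arising from $g,g'$, lie in one part. Given $u$ and $1\le i\le T$, let $\eta$ be the smallest of the scales with $s_i(u)\le K\eta$. Either $\eta=\eta_*$ or $s_i(u)>\eta$. In both cases,
$$\rho'_{i-1}(u)\le\rho_{i-1}(u)+\eta\le\rho_i(u)+1/T.$$
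For $t\le1-\varepsilon$, take $i=\lfloor Tg(tv(u))\rfloor$. If $i\ge1$, then $\rho_i(u)\le t$, so $\rho'_{i-1}(u)<t+\varepsilon$ and
$$g'((t+\varepsilon)v(u))\ge(i-1)/T\ge g(tv(u))-\varepsilon.$$
This is trivial if $i=0$. By symmetry, (1) holds, and the upper bound follows.

For the lower bound we use the standard concave construction. Fix a smooth $\psi\ge0$ supported in the open Euclidean unit ball, with $\psi(0)=1$. Take $M\asymp h^{-d}$ disjoint balls of radius $h$ in $[1/2,1]^d$, with centers $x_\nu$. For $\theta\in\{0,1\}^M$, put
$$g_\theta(x)=\frac14+\frac1{2d}\sum_k\Big(x_k-\frac{x_k^2}4\Big)+bh^2\sum_\nu\theta_\nu\,\psi\Big(\frac{x-x_\nu}h\Big). \tag{2}$$
For small $b=b(d)$, these functions are concave and belong to $\mathcal G_1$. Any two differ by $bh^2$ at some $x_\nu$, so they are $(bh^2/4)$-separated in $\mathsf d_{1/2}$ by Lemma 1. Choose $h^2=8\varepsilon/b$. ∎

#### A.1.3 Proof of Lemma 3

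Let $\mathcal C$ be $\eta$-tight. Fix a reference array $\bar\rho\in\mathcal C$, with increments $\bar s_i$. Put $\delta=\eta/K$ and $\tau=\delta/100$. For a function $F$ on $U\times\{1,\dots,T\}$, write $\|F\|^2=\sum_i\int_UF(w,i)^2\,dw$.

Step 1 treats the boundary. Steps 2–6 cover the interior by cells built from $\bar\rho$, and Step 7 encodes $\rho-\bar\rho$ on these cells.

**Step 1: The boundary layer.** We partition $\mathcal R$ into at most $\exp\{C\Phi(\eta)\}$ classes such that, for $\rho,\rho'$ in one class,
$$|\rho_i(u)-\rho_i'(u)|\le\delta\quad\text{if }\operatorname{dist}(u,\partial U)\le K\eta\ \text{ or }\ \rho_i(u)\ge1-(K+1)\eta. \tag{3}$$

The sets $\{(u,t):\rho_i(u)\le t<1\}$, $1\le i\le T$, are convex and nested. With $\gamma=\delta/8$, slice them by the hyperplanes
$$t=1-j\gamma,\qquad u_k=\tfrac12+j\gamma,\qquad u_k=1-j\gamma,\qquad 0\le j\le8K(K+2).$$
The number of hyperplanes is bounded. We classify arrays so that corresponding slices are both empty or at Hausdorff distance less than $\gamma$.

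For $m\ge2$, the convex subsets of $[0,1]^m$ have Hausdorff entropy at most $C\gamma^{-(m-1)/2}$ (Bronshtein, 1976). Applying this to each level gives the stated count. For $m=1$, the slices are nested intervals. Their rounded endpoints form two monotone sequences of length $T$ with $M\le C/\eta$ possible values, an extreme value representing the empty set. The count follows from
$$\log\binom{T+M}{M}\le T\log(1+M/T)+M\log(1+T/M)\le2\sqrt{TM}.$$

If $\rho_i(u)\le t<1$ for one of the slicing heights $t$, then $\rho'_i(u)\le t+2\gamma$ by (R2). With $t_0=1-(K+2)\eta$, it follows that $\max(\rho_i,t_0)$ and $\max(\rho_i',t_0)$ differ by at most $3\gamma$. As $3\gamma<\eta$, this proves (3) when $\rho_i(u)\ge t_0+\eta$. On the other slices, (R2) gives $|\rho_i-\rho_i'|\le3\gamma$. Within distance $\gamma$ of them the difference is at most $7\gamma$, which proves the rest of (3).

**Step 2: Linearity along a ray.** Fix $\rho\in\mathcal R$ and $w\in U$. For $i,R\in\{1,\dots,T\}$, call the integer interval $[i-R,i+R]$ *rough* if the oscillation of $l\mapsto\min\{s_l(w),2K\eta\}$ on it exceeds $\tau/R$. Let $r_\rho(w,i)$ be the least such $R$, or $T$ if there is none, and put $\kappa_\rho=1/r_\rho$. The definition gives
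$$r_\rho(w,l)\le r_\rho(w,i)+|l-i|. \tag{4}$$
If $s_i(w)\le K\eta$ and $1\le R<r_\rho(w,i)$, the truncation is inactive on $[i-R,i+R]$. Therefore, for $|l-i|\le R$,
$$|s_l(w)-s_i(w)|\le\tau/R,\qquad|\rho_l(w)-\rho_i(w)-(l-i)s_i(w)|\le\tau. \tag{5}$$

We also have
$$\|\kappa_\rho\|\le C. \tag{6}$$
To see this, fix $w$ and greedily select disjoint rough intervals $[i_k-R_k,i_k+R_k]$ in order of increasing length. By (R4), $\sum_k\tau/R_k\le50K\eta$, so $\sum_k1/R_k\le C$. If $R=r_\rho(w,i)<T$, then $[i-R,i+R]$ meets a selected interval with $R_k\le R$, whence $3R\ge R_k+|i-i_k|$. Thus
$$\sum_{i=1}^T\kappa_\rho(w,i)^2\le1+9\sum_k\sum_i(R_k+|i-i_k|)^{-2}\le1+27\sum_kR_k^{-1}\le C.$$

**Step 3: Flat pieces of an isoquant.** The sets $\Omega_i=\{u\in\operatorname{int}U:\bar\rho_i(u)<1\}$ are open and convex, and $\Omega_i\subset\Omega_{i-1}$. For $u\in\Omega_i$, define
$$\Delta_i(u,v)=\bar\rho_i(u+v)+\bar\rho_i(u-v)-2\bar\rho_i(u),$$
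$$Q_i(u)=\{v\in\mathbb R^m:u\pm v\in\Omega_i,\ \Delta_i(u,v)<\eta\}.$$
Each $Q_i(u)$ is a bounded, open, symmetric convex neighborhood of zero. These sets are a functional form of Macbeath regions; see Bárány and Larman (1988). By convexity, for $A\ge1$,
$$u\pm v\in\Omega_i,\quad\Delta_i(u,v)<A\eta\quad\Longrightarrow\quad v/A\in Q_i(u). \tag{7}$$

On $u+Q_i(u)$, the function $\bar\rho_i$ exceeds any affine support at $u$ by an amount in $[0,\eta)$. Thus $\Delta_i(w,v)<2\eta$ when $w-u$ and $v$ lie in $\frac12Q_i(u)$. With (7), this proves the first implication in
$$\begin{aligned}
w\in u+\tfrac12Q_i(u)&\ \Longrightarrow\ Q_i(w)\supset\tfrac14Q_i(u),\\
w\in u+\tfrac18Q_i(u)&\ \Longrightarrow\ u\in w+\tfrac12Q_i(w)\ \text{ and }\ Q_i(w)\subset4Q_i(u).
\end{aligned} \tag{8}$$
The second follows by using the first twice.

Call $(u,i)$ **$A$-regular** if
$$\min\{\operatorname{dist}(u,\partial U),\,1-\bar\rho_i(u)\}\ge K\eta/A\quad\text{and}\quad\bar s_i(u)\le A\eta.$$
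The condition weakens as $A$ grows. We have
$$(u,i)\text{ is }A\text{-regular},\quad w\in u+\tfrac12Q_i(u)\quad\Longrightarrow\quad(w,i)\text{ is }3A\text{-regular}. \tag{9}$$
Indeed, both functions in the minimum are concave and nonnegative on $\Omega_i$, and $w$ is the midpoint of $u$ and a point of $\Omega_i$. So they lose at most a factor of two. Also, with $v=w-u$,
$$\bar s_i(w)\le\bar s_i(u+v)+\bar s_i(u-v)=2\bar s_i(u)+\Delta_i(u,v)-\Delta_{i-1}(u,v)\le2\bar s_i(u)+\eta.$$

Next we show that, for each $i$,
$$\int_{\{u:\,(u,i)\text{ is }K\text{-regular}\}}|Q_i(u)|^{-2}\,du\le C\eta^{-m}. \tag{10}$$
This is related to the counting of Macbeath regions by duality in Arya et al. (2023). We use the logarithmic Laplace transform, as in Klartag (2006), and two known facts.

Assume that $\Omega_i$ is nonempty. For $p\in\mathbb R^m$, let $\pi_p$ be the density on $\Omega_i$ proportional to $\exp\{p\cdot w-\bar\rho_i(w)/\eta\}$, with mean $u(p)$ and covariance $\Sigma_p$.

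* The map $p\mapsto u(p)$ is a diffeomorphism from $\mathbb R^m$ onto $\Omega_i$, with derivative $\Sigma_p$ (Brown, 1986, Theorem 3.6).
* Since $\pi_p$ is log-concave, it is at most $C(\det\Sigma_p)^{-1/2}$ everywhere. It is at least $c(\det\Sigma_p)^{-1/2}$ on $u(p)+c\Sigma_p^{1/2}\mathbb B$, where $\mathbb B$ is the unit ball (Lovász and Vempala, 2007, Theorem 5.14).

For $u=u(p)$ and $v\in c\Sigma_p^{1/2}\mathbb B$, we therefore have $u\pm v\in\Omega_i$ and
$$\Delta_i(u,v)=\eta\log\frac{\pi_p(u)^2}{\pi_p(u+v)\pi_p(u-v)}\le C\eta.$$
By (7), $|Q_i(u)|^2\ge c\det\Sigma_p$. If $(u,i)$ is $K$-regular, (R2) shows that $Q_i(u)$ contains every $v$ with $\|v\|_\infty<\eta/4$. For such $v$, the bound $\pi_p(u+v)\le C\pi_p(u)$ and (R2) give $p\cdot v\le C$. Hence $|p|\le C/\eta$. The substitution $u=u(p)$ now proves (10).

**Step 4: Moving between levels.** Let $\beta=1/(3072m)$ and $c_0=(1536m)^{-m}/(2m+1)$.

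*Claim. Let $(u,i)$ be $A$-regular, with $A\in\{3,81\}$ and $1\le i\le T$. Let $Q\subset Q_i(u)$ be an open symmetric convex neighborhood of zero, and let $R\ge1$ be an integer. Suppose that*
$$\big|\{w\in u+\tfrac1{64}Q:\ r_{\bar\rho}(w,i)\le2R\}\big|<c_0|Q|. \tag{11}$$
*Then $(u,l)$ is $27A$-regular and $Q_l(u)\supset\beta Q$ whenever $|l-i|\le R$.*

By Auerbach's lemma, the norm with open unit ball $Q$ has a basis of unit vectors $e_k$ whose coordinate functionals have norm one. Put $v_k=e_k/256$ and $O=\operatorname{conv}\{\pm v_1,\dots,\pm v_m\}$. Then
$$Q/(256m)\subset O\subset Q/128.$$
Since $|O/6|\ge(2m+1)c_0|Q|$, there is $w\in u+O/6$ such that none of the $2m+1$ points $w,w\pm v_k$ lies in the set in (11).

Let $w'$ be one of these points. It lies in $u+Q/64$, so $r_{\bar\rho}(w',i)>2R$, and $(w',i)$ is $3A$-regular by (9). Thus (5) applies with radius $2R$. For $|l-i|\le R$, it gives $\bar s_l(w')\le3A\eta+\tau$ and
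$$2\{1-\bar\rho_l(w')\}\ge\{1-\bar\rho_i(w')\}+\{1-\bar\rho_{2l-i}(w')\}-3\tau\ge\frac{K\eta}{3A}-3\tau\ge\frac{2K\eta}{9A}.$$
Hence $(w',l)$ is $9A$-regular, and in particular $w'\in\Omega_l$.

Consequently $\Delta_l(w,v_k)\ge0$ for all $|l-i|\le R$. Also $v_k\in Q_i(w)$ by (8). Using (5) once more,
$$\Delta_l(w,v_k)\le\Delta_l(w,v_k)+\Delta_{2i-l}(w,v_k)\le2\Delta_i(w,v_k)+8\tau<3\eta.$$
By (7), $O/3\subset Q_l(w)$, so $u\in w+\frac12Q_l(w)$. Now (9) shows that $(u,l)$ is $27A$-regular, and (8) gives $Q_l(u)\supset O/12\supset\beta Q$. This proves the claim.

**Step 5: The cells.** For a dyadic subinterval $J$ of $\{1,\dots,T\}$, call $(u,J)$ *balanced* if $(u,l)$ is 81-regular for all $l\in J$, and
$$E_J(u)=\{l\in J:\beta Q_l(u)\subset Q_J(u)\},\qquad\text{where } Q_J(u)=\bigcap_{l\in J}Q_l(u),$$
contains at least half of $J$.

Let $Z$ be the set of 3-regular pairs $(u,i)$ with $1\le i\le T$. For $z=(u,i)\in Z$, the pair $(u,\{i\})$ is balanced. Let $J_z$ be the largest dyadic interval containing $i$ with $(u,J_z)$ balanced. Let $\hat J_z$ be its dyadic parent, or $J_z$ itself if $|J_z|=T$. Write
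$$Q_z=Q_{J_z}(u),\qquad E_z=E_{J_z}(u),\qquad B_z=u+\tfrac18Q_z.$$
The cell of $z$ is $B_z\times J_z$.

Repeatedly select a point $z\in Z$ outside all earlier cells, with $|J_z|$ as large as possible. Selected points at a common level are $(\eta/32)$-separated, so the process ends. We obtain a finite set $Z_0$ whose cells cover $Z$.

We bound the overlap of the sets $B_z\times E_z$. Suppose that $(w,l)\in B_z\times E_z$, with $z=(u,i)\in Z_0$. By (8) and (9), $(w,l)$ is $K$-regular and
$$u\in w+\tfrac12Q_l(w),\qquad Q_z\supset\tfrac\beta4Q_l(w).$$
Suppose that $z'=(u',i')$ was selected after $z$, and that $(w,l)\in B_{z'}\times E_{z'}$ as well. Both dyadic intervals contain $l$, so $J_{z'}\subset J_z$. Since $z'$ is outside the cell of $z$, we have $u'\notin B_z$, and hence $u'-u\notin\frac\beta{32}Q_l(w)$. Comparing volumes in $w+Q_l(w)$ shows that at most $C$ selected points have $(w,l)\in B_z\times E_z$. Therefore the function
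$$H=\sum_{z\in Z_0}|Q_z|^{-1}\mathbf 1_{B_z\times E_z}$$
is at most $C/|Q_l(w)|$ at $K$-regular pairs $(w,l)$, and vanishes elsewhere. By (10), $\|H\|\le C(T\eta^{-m})^{1/2}$.

For $F\ge0$, define
$$\Gamma_z(F)=\frac1{|Q_z|}\int_{B_z}\sum_{l\in\hat J_z}F(w,l)\,dw.$$
Let $F^*(w,l)$ be the largest average of $F(w,\cdot)$ over a dyadic interval containing $l$. Doob's inequality gives $\|F^*\|\le2\|F\|$. Since $|\hat J_z|\le4|E_z|$, we have $\sum_{\hat J_z}F(w,l)\le4\sum_{E_z}F^*(w,l)$. This is the usual device for sparse families (Lerner, 2013). The Cauchy–Schwarz inequality now yields
$$\sum_{z\in Z_0}\Gamma_z(F)\le4\|H\|\,\|F^*\|\le C(T\eta^{-m})^{1/2}\|F\|. \tag{12}$$

**Step 6: Counting the cells.** For $w\in\Omega_l$, put
$$\tilde\kappa(w,l)=\frac1{|Q_l(w)|}\int_{w+\frac18Q_l(w)}\kappa_{\bar\rho}(w',l)\,dw',$$
and put $\tilde\kappa=0$ elsewhere. By (8), $w'\in w+\frac18Q_l(w)$ implies $w\in w'+\frac12Q_l(w')$ and $|Q_l(w)|\ge4^{-m}|Q_l(w')|$. Jensen's inequality, Fubini's theorem and (6) therefore give $\|\tilde\kappa\|^2\le2^m\|\kappa_{\bar\rho}\|^2\le C$.

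We show that $\Gamma_z(\kappa_{\bar\rho}+\tilde\kappa)\ge c$ for each $z=(u,i)\in Z$. If $|J_z|=T$, this follows from $\kappa_{\bar\rho}\ge1/T$. Otherwise let $R=|\hat J_z|$, and consider (11) at $(u,i)$ with $Q=Q_z$.

Suppose that it fails. By (4), on a subset of $B_z$ of measure at least $c_0|Q_z|$, we have $\kappa_{\bar\rho}(w,l)\ge1/(3R)$ for all $l\in\hat J_z$. Thus $\Gamma_z(\kappa_{\bar\rho})\ge c_0/3$.

Suppose that it holds. By Step 4, $(u,l)$ is 81-regular and $Q_l(u)\supset\beta Q_z$ for all $l\in\hat J_z$. As $(u,\hat J_z)$ is not balanced, more than half of these $l$ satisfy $\beta Q_l(u)\not\subset Q_{\hat J_z}(u)$. For each such $l$, Step 4 with $A=81$ shows that (11) fails at $(u,l)$ with $Q=Q_l(u)$. Every $w\in u+\frac\beta{64}Q_z$ lies in $u+\frac1{64}Q_l(u)$, so (8) gives
$$u+\tfrac1{64}Q_l(u)\subset w+\tfrac18Q_l(w),\qquad|Q_l(w)|\le4^m|Q_l(u)|.$$
Hence $\tilde\kappa(w,l)\ge4^{-m}c_0/(2R)$. Summing over these $l$ and integrating over these $w$ gives $\Gamma_z(\tilde\kappa)\ge c$.

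Combining this with (6) and (12), we obtain, for every $\rho\in\mathcal R$,
$$\sum_{z\in Z_0}\{1+\Gamma_z(\kappa_\rho+\kappa_{\bar\rho})\}\le C(T\eta^{-m})^{1/2}. \tag{13}$$

**Step 7: Encoding.** Let $\rho\in\mathcal C$ and $\chi_l=\rho_l-\bar\rho_l$. Fix $z=(u,i)\in Z_0$ and $l\in J_z$. For $w\in u+\frac12Q_z$, the pair $(w,l)$ is 243-regular by (9). Tightness, applied to $(\bar\rho,\rho)$, gives
$$|\chi_l(w)|,\ |\chi_{l-1}(w)|\le\eta,\qquad s_l(w)\le245\eta,\qquad\rho_l(w)\le1-8\eta. \tag{14}$$
So on $u+\frac12Q_z$ the four functions $\rho_l,\rho_{l-1},\bar\rho_l,\bar\rho_{l-1}$ are convex, and lie within $245\eta$ of an affine support of $\bar\rho_l$ at $u$.

A convex function bounded in absolute value by $M$ on $u+\frac12Q_z$ is $CM$-Lipschitz on $B_z$, in the norm with unit ball $Q_z$. Hence $\chi_l$ and $\chi_{l-1}$ are $C\eta$-Lipschitz on $B_z$ in that norm.

Cover $B_z$ by at most $C$ pieces $B_z\cap(w_0+\vartheta Q_z)$, with $w_0\in B_z$ and a small constant $\vartheta=\vartheta(d)$. Each piece contains $w_0+\vartheta(B_z-w_0)$, so its measure is at least $c|Q_z|$. On each piece, $\chi_l$ and $\chi_{l-1}$ oscillate by at most $\delta/8$ for all $l\in J_z$. The pieces do not depend on $\rho$.

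In each piece choose a point $w$, depending on $\rho$, such that
$$\sum_{l\in J_z}(\kappa_\rho+\kappa_{\bar\rho})(w,l)\le C\,\Gamma_z(\kappa_\rho+\kappa_{\bar\rho}).$$
Write $J^+=J\cup\{\min J-1\}$. Bisect $J_z$ repeatedly, in the manner of Birman and Solomjak (1967). Stop at $J$ when $l\mapsto\chi_l(w)$ is within $2\tau$ of an affine function on $J^+$. Singletons always stop.

If $J$ does not stop, then (5) and (14) force $\min(r_\rho,r_{\bar\rho})(w,l)\le|J|$ for every $l\in J$. Each terminal interval other than $J_z$ therefore contributes at least $1/2$ to the last displayed sum. So there are at most $1+C\Gamma_z(\kappa_\rho+\kappa_{\bar\rho})$ terminal intervals.

Record the bisection tree. For each terminal $J$, also record $\chi_l(w)$ at the two ends of $J^+$, rounded to a multiple of $\tau$. By (14), this is a self-delimiting record with at most $C$ bits per terminal interval. Linear interpolation recovers $\chi_l(w)$ for $l\in J_z^+$ to within $5\tau$. It thus recovers $\chi_l$ on the whole piece to within $5\tau+\delta/8<\delta/2$, and $w$ need not be recorded.

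By (13), the records for all pieces of all cells have total length at most $C(T\eta^{-m})^{1/2}$. Two members $\rho,\rho'$ of $\mathcal C$ with the same records satisfy
$$|\rho_l(u)-\rho_l'(u)|\le\delta\qquad\text{for }(u,i)\in Z,\ l\in\{i-1,i\}. \tag{15}$$

**Step 8: Conclusion.** Partition $\mathcal C$ according to these records and the classes of Step 1. There are at most $\exp\{C\Phi(\eta)\}$ parts. Let $\rho,\rho'$ lie in one part, and suppose that $s_i(u)\le K\delta=\eta$.

If $\operatorname{dist}(u,\partial U)\le K\eta$ or $\rho_i(u)\ge1-K\eta$, then (3) applies at both levels $i-1$ and $i$. Otherwise, tightness applied to $(\rho,\bar\rho)$ gives $\bar s_i(u)\le3\eta$ and $\bar\rho_i(u)\le1-(K-1)\eta$. Then $(u,i)\in Z$, and (15) applies. Hence every part is $\delta$-tight. ∎

### A.2 Proofs of the results in Sections 3 and 4

#### A.2.1 Proof of Lemma 2

Theorem 1 gives $\log|\mathcal N_\varepsilon|\le C\sum_jj^{d-1}(j^3\varepsilon)^{-d/2}\le C\varepsilon^{-d/2}$.

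Write $x=tv$ with $v\in\mathbb D_0$. The Jacobian is $t^{d-1}\le1$, and the directions with $\ell(v)\ge j$ have surface measure at most $C2^{-j}$. Lemma 1 gives
$$\int_S|g-g^*|\le C\sum_{j\le j_\varepsilon}2^{-j}j^3\varepsilon+C2^{-j_\varepsilon}\le C\varepsilon.$$

If $g\in\mathcal G_L$, then $g^*\in\mathcal G_{L+1}$ by construction. Lemma 1 gives the pointwise bound when $\ell(x)\le j_\varepsilon$. Any other $x$ is within $2^{-j_\varepsilon}\le\varepsilon$ of such a point, and Lipschitz continuity completes the proof. ∎

#### A.2.2 Proof of Theorem 2

Suppose that $N\ge k$ independent variables have means within $b$ of $\mu$ and variances at most $v^2$. By Chebyshev's inequality, each block mean is within $b+3v\sqrt{k/N}$ of $\mu$ with probability at least $3/4$. Hoeffding's inequality then gives
$$\Pr\big(|\mathrm{MOM}_k-\mu|>b+3v\sqrt{k/N}\big)\le e^{-k/8}. \tag{16}$$

Let $g^*\in\mathcal N$ be the candidate for $g_0$. Write $e(f)=\|f-g_0\|_{L_2(P)}$ and $M_n=\min\{E\,\ell(X_1)^6,\log^6n\}\ge1$. By Lemma 2,
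$$e(g^*)^2\le CM_n\varepsilon_n^2,\qquad\sup_S|g^*-g_0|\le C\varepsilon_n\log^3n\le Ch_n.$$

The variable used in $\Psi_2$ equals $(f'-f)(X_j)\{2y_j-f(X_j)-f'(X_j)\}$. Its mean is $e(f)^2-e(f')^2$, and its variance is at most $4(\sigma^2+1)\{e(f)+e(f')\}^2$. By (16) and a union bound, with probability at least $1-1/n$ every median differs from its mean by at most
$$C\varepsilon_n\{e(f)+e(f')\}\le\tfrac12e(f)^2+\tfrac12e(f')^2+C\varepsilon_n^2.$$
On this event,
$$\Psi_2(g^*)\le CM_n\varepsilon_n^2,\qquad\Psi_2(\hat g)\ge\tfrac12e(\hat g)^2-CM_n\varepsilon_n^2. \tag{17}$$

Next, condition on the inputs and apply (16) in each of the at most $n$ cubes with $n_B\ge k'$. With probability at least $1-1/n$, all these cubes satisfy
$$\sup_{x\in B}|\tilde y_B-g_0(x)|\le2Lh_n+3\sigma\sqrt{k'/n_B}, \tag{18}$$
and then $\Psi_\infty(g^*)\le C$. On the two events, the definition of $\hat g$ gives
$$\varepsilon_n^{-2}\Psi_2(\hat g)+\Psi_\infty(\hat g)\le CM_n. \tag{19}$$
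Both terms are nonnegative, so (17) yields $e(\hat g)^2\le CM_n\varepsilon_n^2$. Since $e(\hat g)\le1$ always and $1/n\le\varepsilon_n^2$, part (i) follows.

Under Assumption 2, $P(\ell>j)\le C2^{-j}$, so $M_n\le C$. This gives the $L_2$ bound in (ii). Each cube has $En_B\ge cnh_n^d=ch_n^{-2}\log n$. For large $n$, Chernoff's bound shows that $n_B\ge En_B/2\ge k'$ for all $B$, with probability at least $1-1/n$. Then $\sqrt{k'/n_B}\le Ch_n$, and (18) and (19) give $\sup_S|\hat g-g_0|\le Ch_n$.

Finally, let $\sup_S|\hat g-g_0|\le\delta$. For $s$ strictly between $\mathscr H_{\hat g}(x_{-d};y)$ and $\mathscr H_{g_0}(x_{-d};y)$, exactly one of the two functions is at least $y$ at $(x_{-d},s)$. So on this interval $g_0(x_{-d},\cdot)$ stays in $[y-\delta,y]$ or stays in $[y,y+\delta]$. The length of the interval is therefore at most $\omega_{\mathbf C}(\delta)$. ∎

#### A.2.3 Proofs of Theorem 3 and Corollary 1

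The variables used in $\Psi_1$ have variance at most $\sigma^2+1$. By (16), with probability at least $1-1/n$, every median is within $C\varepsilon_n$ of $\int(g_0-f)\operatorname{sgn}(f_1-f_2)\,dP$. On this event, Lemma 2 gives $\Psi_1(\check g)\le\Psi_1(g^*)\le C\varepsilon_n$. With $\zeta=\operatorname{sgn}(\check g-g^*)$,
$$\int|\check g-g^*|\,dP=\int(g_0-g^*)\zeta\,dP-\int(g_0-\check g)\zeta\,dP\le C\varepsilon_n.$$
The triangle inequality and Assumption 2 give the risk bound, since the loss never exceeds one. The identity in Theorem 3 is Fubini's theorem.

For the corollary, $n^{-1}\sum_j\ell(X_j)^6=O_p(1)$. By Lemma 2, the entropy of $\mathcal G_L$ in the empirical $L_2$ norm is at most $A_n\varepsilon^{-d/2}$ for all $\varepsilon>0$, with $A_n=O_p(1)$. Under sub-Gaussian errors, an entropy bound $A\varepsilon^{-\alpha}$ with $\alpha<2$ gives least squares an empirical $L_2$ error of order $n^{-1/(2+\alpha)}$ in probability (van de Geer, 2000, Theorem 9.1). Apply this conditionally on the inputs, with $\alpha=d/2$. ∎

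#### A.2.4 Proof of Theorem 4

Use the family (2) with $h=n^{-1/(d+4)}$. Changing one coordinate of $\theta$ changes $g_\theta$ on one ball, by an amount of order $h^{d+2}$ in $L_1$. The Kullback–Leibler divergence between the two sample laws is at most $Cnh^{d+4}=C$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) bounds the $L_1$ risk below by $cMh^{d+2}\ge ch^2$.

For the uniform bounds, let $h=h_n\le1/12$ and $x_0=(1/4,0,\dots,0)$. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, where $\mathbf 1=(1,\dots,1)$, and let $|\cdot|$ denote the Euclidean norm. Take $M\asymp1/h$ points $x_\nu=x_0+t_\nu\mathbf 1$, with $t_\nu\in[1/4,1/2]$ spaced $2h$ apart. Define
$$g_\circ(x)=\frac14+\frac1{2d}\sum_kx_k-\frac1{8d}\sqrt{|\Pi(x-x_0)|^2+h^2},\qquad g_\nu(x)=g_\circ(x)+bh\,\psi\Big(\frac{x-x_\nu}h\Big).$$
For small $b=b(d)$, all values lie in $[0,1]$ and all partial derivatives lie in $[1/(4d),1/d]$. It remains to check input convexity and the S-shape.

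The function $g_\circ$ is concave, and $v^\top\nabla^2g_\circ\,v<0$ whenever $\Pi v\ne0$. On the ball $|x-x_\nu|\le h$,
$$v^\top\nabla^2g_\nu(x)\,v\le-\frac{|\Pi v|^2}{24dh}+\frac{Cb|v|^2}h. \tag{20}$$
On this ball $|\Pi x|\ge|\Pi x_0|-h\ge1/12$. Taking $v=x$ in (20) shows that, for small $b$, $g_\nu$ is concave along every ray.

A nonzero $v$ orthogonal to $\nabla g_\nu(x)$ has coordinates of both signs, so $|v|\le(1+\sqrt d)|\Pi v|$. For small $b$, it follows that $v^\top\nabla^2g_\nu(x)\,v<0$, both inside and outside the ball. The restriction of $g_\nu$ to a segment thus has no interior minimum, and its upper level sets are convex. Hence $g_\nu\in\mathcal G_1$.

The functions $g_\circ,g_1,\dots,g_M$ are $bh$-separated in supremum norm. So are their isoquant functions, as one sees by evaluating them at $((x_\nu)_{-d};g_\nu(x_\nu))$ and using the Lipschitz bound. The divergence of the sample law under $g_\nu$ from that under $g_\circ$ is at most $Cb^2nh^{d+2}=Cb^2\log n$. For small $b$ and large $n$, this is less than $(\log M)/10$. Theorem 2.5 of Tsybakov (2009) then gives both uniform bounds. ∎
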